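\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{Optimal line clustering at every angle\\ and in every dimension}
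\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy points sampled from two intersecting lines are hard to label when they fall near the intersection. For lines in the plane at a fixed angle, Alaluusua, Avrachenkov, Vinay Kumar and Leskel\"a located the exact-recovery threshold up to a polylogarithmic factor. We remove this factor and determine the minimax number of errors, including its leading constant, while the angle $\alpha$ and the ambient dimension $d$ vary arbitrarily with the sample size $N$. If the latent law puts mass of order $u^\rho$ within distance $u$ of the intersection, then exact recovery at noise level $\sigma$ is possible if and only if
$\sigma/\alpha\ll\min\{N^{-1/\rho},N^{-1/(2\rho)}(N/d)^{1/4}\}$.
In the critical window we find the optimal probability of making no error. These limits are attained by a spectral algorithm that has no tuning parameters and runs in linear time in the plane. We also show that the original hypergraph algorithm reaches the planar threshold once the rows of its embedding are normalized.
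\end{abstract}

\tableofcontents

\section{Introduction}

When data come from a union of intersecting subspaces, the observations near the intersection decide how well any clustering method can perform. Alaluusua, Avrachenkov, Vinay Kumar and Leskel\"a \cite{AAKL} isolated this effect in a model of two noisy lines in the plane. Their necessary and sufficient conditions for exact recovery differ by a polylogarithmic factor. We close this gap and compute the smallest achievable number of errors, for lines at any angle in a space of any dimension.

The best decision boundary consists of the two bisectors of the lines. Since the ambiguous points lie near the intersection, a small error in the direction of a bisector is harmless. The intersection point, however, must be located to within a vanishing fraction of the noise level. We show that a conic fitted to a spectral embedding of the data is accurate enough in both respects.

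\subsection{Statistical model}

Let $d\ge2$, $\alpha\in(0,\pi/2]$ and $\sigma>0$. Let $\nu$ be a symmetric, compactly supported probability measure on $\R$ whose support has at least three points. A \emph{position} consists of a point $x_0\in\R^d$ and orthonormal vectors $e_1,e_2\in\R^d$. Put
\[
 s_1=\cos(\alpha/2),\qquad s_2=\sin(\alpha/2),\qquad v_{\pm1}=s_1e_1\pm s_2e_2 .
\]
The data are
\begin{equation}\label{eq:model}
 X_i=x_0+V_iv_{Z_i}+\sigma Y_i,\qquad i=1,\dots,N,
\end{equation}
where the labels $Z_i$ are uniform on $\{-1,1\}$, $V_i\sim\nu$, $Y_i\sim N(0,I_d)$, and all these variables are independent. The law $\nu$ is fixed, whereas $d$, $\alpha$ and $\sigma$ may depend on $N$ in any way. The Gaussian line mixture model of \cite{AAKL} is the case of $d=2$, $x_0=0$ and fixed $\alpha$. Obtuse angles give nothing new, because $\nu$ is symmetric.

Fix an exponent $\rho>0$. We use the following two conditions.

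\begin{assumption}[Lower bound on the mass at the intersection]\label{ass:lower}
\[
 \liminf_{u\downarrow0}u^{-\rho}\,\nu([-u,u])>0.
\]
\end{assumption}

\begin{assumption}[Upper bound on the mass at the intersection]\label{ass:upper}
\[
 \sup_{u>0}u^{-\rho}\,\nu([-u,u])<\infty.
\]
\end{assumption}

Assumption~\ref{ass:lower} is taken from \cite{AAKL}, where $\rho\le1$. Assumption~\ref{ass:upper} is weaker than the condition used there, namely
\begin{equation}\label{eq:regular}
 \nu(I)\le C|I|^\rho\quad\text{for every interval }I .
\end{equation}
For example, the density $\frac\rho2|u|^{\rho-1}$ on $[-1,1]$ satisfies both assumptions for every $\rho>0$, and so does its mixture with symmetric atoms away from zero.

\subsection{Related work}

The closest work is \cite{AAKL}. Under Assumption~\ref{ass:lower}, its Theorem~1 bounds the risk below by a constant times $N(\sigma\wedge1)^\rho$, so that exact recovery requires $\sigma\ll N^{-1/\rho}$. Its Theorem~2 concerns spectral clustering of the hypergraph of triples whose total least squares (TLS) residual is at most $t$. Under \eqref{eq:regular}, it gives exact recovery if
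\begin{equation}\label{eq:oldwindow}
 \sigma\sqrt{\log N}\ll t\ll(N\log N)^{-1/\rho},
\end{equation}
which misses the necessary condition by a factor $(\log N)^{1/\rho+1/2}$. For unknown $\sigma$, that paper proves almost exact recovery only. It lists higher-dimensional models as an open problem. Other guarantees for intersecting clusters use multiway affinities \cite{CL}, local principal components \cite{ALZ}, thresholded correlations \cite{HB} or sparse regression \cite{SEC}. They cover more general geometries, but do not identify the optimal error for a latent law concentrated at the intersection.

The effect of the dimension is well understood for mixtures of two Gaussians. Ndaoud \cite{Nda} found the sharp threshold and the effective signal-to-noise ratio; see also \cite{AFW,LZZ}. Our effective noise levels \eqref{eq:tau} are the reciprocals of his ratio, one for each bisector, and we follow him in comparing with an oracle that knows all other labels. His lower bound uses a Gaussian prior and loses a constant factor, which we cannot afford here. Xie and Huo \cite{XH} obtain a Poisson limit and the optimal probability of exact recovery for Gaussian mixtures with a group structure, in dimension $O(N)$. In these models the clusters are separated and errors are large deviations of the noise. In ours, errors come from noise of typical size acting on latent points near the intersection. The relation between the Bayes risks of clustering and classification is studied in \cite{GKN}.

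Several of our tools are classical. Fitting a polynomial to a union of subspaces is the idea of generalized principal component analysis \cite{VMS}, and Shklyar \cite{Shk} analyzes conic fits as estimators of two planar lines. The rotational invariance of the noise in a singular vector appears in \cite[Theorem~6]{Paul} and \cite[Lemma~4.4]{LZZ}. Row normalization comes from \cite{NJW}, and our treatment of approximate $K$-means follows \cite{LR}.

\subsection{Contributions}

\begin{enumerate}
\item We determine the thresholds for exact and almost exact recovery at every angle and in every dimension. We also find the leading constant of the minimax risk and the optimal probability of making no error in the critical window.
\item We give an algorithm that attains these limits without knowing $\sigma$, $\alpha$, $\nu$, $\rho$ or the intersection point.
\item We show that the hypergraph algorithm of \cite{AAKL}, with normalized rows, achieves exact recovery for $\sigma\ll t\ll N^{-1/\rho}$. This removes both logarithms from \eqref{eq:oldwindow}.
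\end{enumerate}

\paragraph{Notation.}
Limits are taken as $N\to\infty$. We write $a\ll b$ if $a/b\to0$, $a\lesssim b$ if $\limsup a/b<\infty$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\sim b$ if $a/b\to1$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $O(\cdot)$ applied to a vector or matrix refers to it. We write $\E[W;\mathcal A]$ for the expectation of $W$ on an event $\mathcal A$, and set $\sgn0=1$. Positive constants $c,C$ depend only on $\nu$ and $\rho$, and in the hypergraph results also on $\alpha$ and $\varepsilon$.

Section~\ref{sec:it} states the lower bounds (Theorem~\ref{thm:lower}). Section~\ref{sec:alg} presents the algorithms and their guarantees (Theorems~\ref{thm:upper} and~\ref{thm:hyper}). The proofs are in Section~\ref{sec:proofs}, and standard inequalities are collected in Appendix~\ref{ap:ineq}.

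\section{Information-theoretic bounds}\label{sec:it}

For $z,z'\in\{-1,1\}^N$, let $\Ham(z,z')$ be the Hamming distance and let $\Ham^*(z,z')=\Ham(z,z')\wedge\Ham(-z,z')$. The minimax risk is
\[
 \cR_N=\inf_{\hat Z}\ \sup_{x_0,e_1,e_2}\E\Ham^*(\hat Z,Z),
\]
where the estimator $\hat Z$ may be randomized and may use $\alpha$, $\nu$ and $\sigma$. As in \cite{AAKL}, \emph{exact recovery} means $\E\Ham^*(\hat Z,Z)\to0$ and \emph{almost exact recovery} means $\E\Ham^*(\hat Z,Z)\ll N$. We require both uniformly over positions.

Let $V\sim\nu$, and let $g=(g_1,g_2)\sim N(0,I_2)$ be independent of $V$. Define the \emph{effective noise levels} by
\begin{equation}\label{eq:tau}
 \tau_k^2=\frac{\sigma^2}{s_k^2}+\frac{d}{N\,\E V^2}\,\frac{\sigma^4}{s_k^4},\quad k=1,2,
 \qquad \tau=\tau_2\ge\tau_1,
\end{equation}
and put
\begin{equation}\label{eq:p}
 p_N=\tfrac12\,\P\bigl(|V|\le\tau_1|g_1|\vee\tau_2|g_2|\bigr).
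\end{equation}
Conditioning on $g$ shows that $p_N\gtrsim(\tau\wedge1)^\rho$ under Assumption~\ref{ass:lower} and $p_N\lesssim\tau^\rho$ under Assumption~\ref{ass:upper}. Without the second term in \eqref{eq:tau}, $p_N$ would be the Bayes error for known lines, computed in another form in \cite[Appendix~A.4]{AAKL}. The second term is the cost of not knowing their directions.

\begin{theorem}\label{thm:lower}
Consider model \eqref{eq:model} under Assumption~\ref{ass:lower}.
\begin{enumerate}[label=(\roman*)]
\item We have $\cR_N\gtrsim N(\tau\wedge1)^\rho$.
\item If Assumption~\ref{ass:upper} also holds and $\tau\to0$, then $\cR_N\ge(1-o(1))Np_N$.
\item If Assumption~\ref{ass:upper} also holds and $Np_N\to\lambda\in(0,\infty]$, then every estimator satisfies
\[
 \limsup_{N\to\infty}\ \inf_{x_0,e_1,e_2}\P\bigl(\Ham^*(\hat Z,Z)=0\bigr)\le e^{-\lambda}.
\]
\end{enumerate}
\end{theorem}

When $d$ is bounded, the proof of (ii) reveals the position to the estimator. In that case the bound also applies to an oracle that knows the lines.

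\section{Algorithms}\label{sec:alg}

\subsection{Spectral method with conic fitting}

We equip the six-dimensional space of polynomials $q(w)=w^\top Jw+2b^\top w+b_0$ on $\R^2$, with $J$ symmetric, with the Euclidean norm $\|q\|^2=\|J\|_F^2+\|b\|^2+b_0^2$. If $J$ is invertible, the \emph{center} of $q$ is $-J^{-1}b$. The \emph{axes} of $q$ are orthonormal eigenvectors of $J$.

\begin{algorithm}[H]
\small
\caption{Spectral method with conic fitting}\label{alg:conic}
\begin{algorithmic}[1]
\Require Points $X_1,\dots,X_N\in\R^d$
\Ensure Membership vector $\hat Z\in\{-1,1\}^N$
\State Form the $N\times d$ matrix with rows $X_i-N^{-1}\sum_jX_j$. Let $U\in\R^{N\times2}$ contain its two leading left singular vectors, and let $w_1,\dots,w_N$ be the rows of $\sqrt N\,U$.
\State Let $\hat q$ minimize $\sum_iq(w_i)^2$ subject to $\|q\|=1$.
\State Compute the center $\hat c$ and the axes $a_1,a_2$ of $\hat q$. If the center is undefined, take $\hat c=0$.
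\State Set $\hat Z_i=\sgn\bigl(\langle w_i-\hat c,a_1\rangle\langle w_i-\hat c,a_2\rangle\bigr)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Consider model \eqref{eq:model} under Assumption~\ref{ass:upper}, and suppose that $\tau\to0$. The output of Algorithm~\ref{alg:conic} has the following properties, uniformly over positions.
\begin{enumerate}[label=(\roman*)]
\item $\E\Ham^*(\hat Z,Z)\le Np_N+o(N\tau^\rho)+Ce^{-c\sqrt N}$.
\item If Assumption~\ref{ass:lower} also holds and $Np_N\to\lambda\in(0,\infty)$, then $\Ham^*(\hat Z,Z)$ converges in distribution to the Poisson law with mean $\lambda$.
\end{enumerate}
\end{theorem}

Since $\tau\asymp\sigma/\alpha+(\sigma/\alpha)^2\sqrt{d/N}$, Theorems~\ref{thm:lower} and~\ref{thm:upper} combine as follows.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{ass:lower} and~\ref{ass:upper} hold.
\begin{enumerate}[label=(\roman*)]
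\item Exact recovery is possible if and only if
\[
 \frac\sigma\alpha\ll N^{-1/\rho}\wedge N^{-1/(2\rho)}\Bigl(\frac Nd\Bigr)^{1/4}.
\]
\item Almost exact recovery is possible if and only if $\sigma/\alpha\ll1\wedge(N/d)^{1/4}$.
\item If $e^{-N^{1/3}}\le\tau\ll1$, then $\cR_N\sim Np_N$.
\item If $Np_N\to\lambda\in(0,\infty)$, then the best worst-case probability of making no error tends to $e^{-\lambda}$.
\end{enumerate}
Algorithm~\ref{alg:conic} attains all four limits.
\end{corollary}

Thus the dimension has no effect on the exact-recovery threshold until it reaches the order $N^{1+2/\rho}$.

\begin{example}
If $\nu([-u,u])\sim\kappa u^\rho$ as $u\downarrow0$ and $\tau\to0$, dominated convergence gives
\[
 p_N\sim\tfrac\kappa2\,\E\bigl(\tau_1|g_1|\vee\tau_2|g_2|\bigr)^\rho .
\]
Take $\nu$ uniform on $[-1,1]$ and $d=2$. The identity $|x|\vee|y|=(|x+y|+|x-y|)/2$ yields $p_N\sim\sqrt{2/\pi}\,\sigma/\sin\alpha$. For fixed $\alpha$ and $\sigma=s/N$, the optimal probability of making no error therefore tends to $\exp(-\sqrt{2/\pi}\,s/\sin\alpha)$.
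\end{example}

\begin{remark}[Computational complexity]
Step~1 is one singular value decomposition, and Step~2 is an eigenvector computation for a $6\times6$ moment matrix. The cost is $O(Nd(N\wedge d))$. In the plane this is $O(N)$, against $O(N^3)$ for the hypergraph method.
\end{remark}

\subsection{Hypergraph method with row normalization}

We now return to $d=2$ and a fixed angle. In the TLS hypergraph of \cite{AAKL} with threshold $t$, three distinct indices form a hyperedge if the squared distances of their points to some line sum to at most $t^2$. The following algorithm differs from Algorithm~1 of \cite{AAKL} only by Step~3.

\begin{algorithm}[H]
\small
\caption{Hypergraph method with row normalization}\label{alg:hyper}
\begin{algorithmic}[1]
\Require Points $X_1,\dots,X_N\in\R^2$, threshold $t>0$, parameter $\varepsilon>0$
\Ensure Membership vector $\hat Z\in\{-1,1\}^N$
\State For $i\ne j$, let $W_{ij}$ be the number of hyperedges containing $i$ and $j$. Set $W_{ii}=0$.
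\State Let $U\in\R^{N\times2}$ contain orthonormal eigenvectors for the two largest eigenvalues of $W$.
\State Rescale each nonzero row of $U$ to unit length.
\State Split the rows by $2$-means, with objective value at most $1+\varepsilon$ times the minimum.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hyper}
Let $d=2$, fix $\alpha$ and $\varepsilon$, and assume \eqref{eq:regular}. If $\sigma\ll t\ll1$, then the output of Algorithm~\ref{alg:hyper} satisfies
\[
 \E\Ham^*(\hat Z,Z)\lesssim Nt^\rho+N^{-1}.
\]
In particular, it achieves exact recovery whenever $\sigma\ll t\ll N^{-1/\rho}$.
\end{theorem}

\begin{remark}[Unknown noise level]
Remark~4 of \cite{AAKL} conjectures that a data-driven choice of $t$, followed by reassignment to estimated lines, achieves exact recovery for $\sigma\ll N^{-1/\rho}$. We do not analyze that procedure. Theorem~\ref{thm:upper} gives the conjectured guarantee for Algorithm~\ref{alg:conic}.
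\end{remark}

\section{Proofs}\label{sec:proofs}

Throughout, $N$ is sufficiently large. Rescaling $V$ and $\sigma$ by a common factor leaves $p_N$ unchanged, so we assume $\E V^2=1$. In Sections~\ref{sec:prooflower} and~\ref{sec:proofupper} we also divide the data, and $x_0$, by $\sigma$. The model becomes
\[
 X_i=x_0+E\Theta\xi_i+Y_i,\qquad \xi_i=(V_i,Z_iV_i)^\top,
\]
where $E=(e_1,e_2)$, $\Theta=\diag(\theta_1,\theta_2)$ and $\theta_k=s_k/\sigma$. With $T=\diag(\tau_1,\tau_2)$,
\begin{equation}\label{eq:T}
 T^2=\Theta^{-2}+\frac dN\Theta^{-4},\qquad \theta_1\ge\theta_2\ge1/\tau .
\end{equation}
The $\xi_i$ are bounded and centered, with covariance $I_2$. By symmetry of $\nu$, a generic copy can be written as $\xi=|V|(\epsilon_1,\epsilon_2)^\top$. Here $\epsilon_1,\epsilon_2$ are independent uniform signs, independent of $|V|$, and the label is $\epsilon_1\epsilon_2$.

Both bounds compare the data with the \emph{reduced observation} $y^\circ=\xi+Tg$. Given $|V|=v$, the coordinates of $y^\circ$ have the wrong sign independently, with probabilities $\pi_k=\frac12\P(\tau_k|g_k|\ge v)$. Hence $\sgn(y_1^\circ y_2^\circ)$ differs from the label with conditional probability
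\begin{equation}\label{eq:conderr}
 \tfrac12\bigl(1-(1-2\pi_1)(1-2\pi_2)\bigr)=\tfrac12\P\bigl(v\le\tau_1|g_1|\vee\tau_2|g_2|\bigr),
\end{equation}
and with unconditional probability $p_N$. The conditional mean of the label given $y^\circ$ and $|V|=v$ is
\begin{equation}\label{eq:mu0}
 \mu^\circ=\prod_{k=1}^2\tanh\bigl(b_k(b_k\epsilon_k+g_k)\bigr),\qquad b_k=v/\tau_k .
\end{equation}
So $\sgn(y_1^\circ y_2^\circ)$ is a Bayes rule, and \eqref{eq:conderr} equals $\frac12\E[1-|\mu^\circ|\mid|V|=v]$.

\subsection{Information-theoretic analysis}\label{sec:prooflower}

In this section $x_0=0$, and $E$ is uniformly distributed on the orthonormal pairs in $\R^d$. It suffices to prove Theorem~\ref{thm:lower} on average over this prior.

\subsubsection{Reduction to single labels}

The first lemma removes the label permutation from the loss at a negligible cost.

\begin{lemma}\label{lem:align}
Let $\hat Z$ be an estimator, let $\omega$ be an independent uniform variable on $[-\sqrt N,\sqrt N]$, and set $\phi_i=\hat Z_i\sgn(\omega+\sum_{j\ne i}\hat Z_jZ_j)$. Then
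\[
 \sum_i\P(\phi_i\ne Z_i)\le(1+CN^{-1/2})\,\E\Ham^*(\hat Z,Z).
\]
Moreover, $\phi=Z$ implies $\hat Z=\pm Z$.
\end{lemma}

\begin{proof}
Condition on $(\hat Z,Z)$ and put $s=\sum_j\hat Z_jZ_j$, so that $\Ham^*(\hat Z,Z)=(N-|s|)/2$. If $|s|>\sqrt N+1$, then $\phi=\sgn(s)\hat Z$ makes exactly $\Ham^*(\hat Z,Z)$ errors. Otherwise $\Ham^*(\hat Z,Z)\ge N/2-\sqrt N$. In that case $\phi=\pm\hat Z$ makes at most $N/2+\sqrt N$ errors, except on the event $|\omega+s|\le1$, whose probability is at most $N^{-1/2}$. This proves the inequality. If $\phi=Z$ and $\hat Z_iZ_i$ took both values, we would have $\omega+s-1\ge0$ and $\omega+s+1<0$, which is impossible.
\end{proof}

\subsubsection{Comparison with the reduced observation}

\begin{lemma}\label{lem:genie}
Suppose that $\tau\to0$. On an extended probability space there are $\sigma$-algebras $\cG_i$ such that $X_1,\dots,X_N$, $(Z_j)_{j\ne i}$ and $|V_i|$ are $\cG_i$-measurable, and $\mu_i=\E[Z_i\mid\cG_i]$ has the following properties. The law of $(\mu_i,|V_i|)$ does not depend on $i$, and for each Lipschitz function $f$ on $[-1,1]$,
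\[
 \E\bigl[f(\mu_i)\bigm||V_i|=v\bigr]-\E\bigl[f(\mu^\circ)\bigm||V|=v\bigr]\to0
\]
uniformly over $v$ in the support of $|V|$.
\end{lemma}

\begin{proof}
The map $\log b\mapsto\tanh(b(b\epsilon_k+g_k))\in L^1$ is continuous and has limits at $\pm\infty$, so it is uniformly continuous. Consequently:
\begin{itemize}
\item[($*$)] multiplying $b_1,b_2$ in \eqref{eq:mu0} by factors $1+o(1)$ changes $\E[f(\mu^\circ)\mid|V|=v]$ by $o(1)$, uniformly in $v$.
\end{itemize}
By passing to subsequences, we may treat $d\le\theta_2^2$ and $d>\theta_2^2$ separately. If $d\le\theta_2^2$, let $\cG_i$ be generated by the required variables and $E$. Then $\mu_i$ has the form \eqref{eq:mu0} with $b_k=v\theta_k$. Since $1\le\theta_k^2\tau_k^2\le1+1/N$, the claim follows from ($*$). From now on $d>\theta_2^2$, so that $d\to\infty$.

\emph{Step 1: side information.}
Let $n=1+\|\sum_{j\ne i}\xi_j\xi_j^\top\|$, so that $n=N(1+o_P(1))$. Choose vectors $\xi_{N+1},\xi_{N+2}$, as functions of $(\xi_j)_{j\ne i}$, which bring the sum $\sum_{j\ne i}\xi_j\xi_j^\top$ up to $nI_2$. Generate $X_j=E\Theta\xi_j+Y_j$ for these two indices with fresh noise, and include them in all sums over $j\ne i$. Then
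\[
 M=\frac1n\sum_{j\ne i}X_j\xi_j^\top
 \quad\text{has columns}\quad m_k=\theta_ke_k+\gamma_k/\sqrt n,
\]
where $\gamma_1,\gamma_2$ are independent $N(0,I_d)$ vectors, independent of $(E,n)$. Let $\hat E=(\hat e_1,\hat e_2)$ be the Gram--Schmidt orthonormalization of $(m_1,m_2)$, and put $A=\hat E^\top E\Theta$. Let $\cG$ be generated by $(X_j,\xi_j,Z_j)_{j\ne i}$ and $A$, where the two added points carry no label. Note that $\cG$ is independent of $(\xi_i,Z_i,Y_i)$. Let $\cG_i$ be generated by $\cG$, $|V_i|$ and $X_i$.

\emph{Step 2: the matrix $A$.} We claim that
\begin{equation}\label{eq:A}
 A_{kk}=\frac{1+o_P(1)}{\tau_k},\qquad
 |A_{12}|+|A_{21}|+\frac{|(A^\top A)_{12}|}{\theta_2}=O_P(N^{-1/2}).
\end{equation}
Put $\ell_k=(\theta_k^2+d/N)^{1/2}$, so that $1/\tau_k=\theta_k^2/\ell_k$. Since $\theta_k$ and $d$ diverge, $\|m_k\|=\ell_k(1+o_P(1))$. Also $\langle m_1,e_1\rangle=\theta_1+O_P(N^{-1/2})$ and $\langle m_1,e_2\rangle=O_P(N^{-1/2})$. This gives the estimate of $A_{11}$, together with
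\[
 A_{12}=O_P\bigl(\theta_2/(\ell_1\sqrt N)\bigr)=O_P(N^{-1/2}),\qquad A_{11}A_{12}=O_P(\theta_2/\sqrt N).
\]
Let $R=I-\hat e_1\hat e_1^\top$. We have $\langle\hat e_1,m_2\rangle=A_{12}+\langle\hat e_1,\gamma_2\rangle/\sqrt n=O_P(N^{-1/2})$. Hence $\|Rm_2\|=\ell_2(1+o_P(1))$ and $\langle Rm_2,e_2\rangle=\theta_2+O_P(N^{-1/2})$, which gives the estimate of $A_{22}$. Next, $Rm_1=0$ means that $\theta_1Re_1=-R\gamma_1/\sqrt n$. Therefore
\begin{align*}
 A_{21}\|Rm_2\|=\langle m_2,\theta_1Re_1\rangle
 &=-A_{11}A_{12}-\langle\gamma_2,R\gamma_1\rangle/n\\
 &=O_P\bigl(\theta_2/\sqrt N+\sqrt d/N\bigr)=O_P(\ell_2/\sqrt N).
\end{align*}
Finally, $(A^\top A)_{12}=A_{11}A_{12}+A_{21}A_{22}$ and $|A_{22}|\le\theta_2$. This proves \eqref{eq:A}.

\emph{Step 3: the conditional law of $X_i$.}
Given $(X_j,\xi_j,Z_j)_{j\ne i}$, the frame $E$ has density proportional to $\exp(n\tr(M^\top E\Theta))$ with respect to the uniform law. This law is invariant under the orthogonal maps that fix $m_1$ and $m_2$. These maps also preserve $A$, so the invariance persists given $\cG$.

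Condition on $\cG$ and $|V_i|=v$. Given also $\xi_i$, the vectors
\[
 y=\hat E^\top X_i=A\xi_i+\hat E^\top Y_i,\qquad X^\perp=(I-\hat E\hat E^\top)X_i
\]
are independent, and $\hat E^\top Y_i\sim N(0,I_2)$. By the invariance, $X^\perp$ is spherically symmetric in the orthogonal complement of $\hat e_1,\hat e_2$. Its squared norm is noncentral chi-squared with $d-2$ degrees of freedom and noncentrality
\[
 \|\Theta\xi_i\|^2-\|A\xi_i\|^2=v^2\tr(\Theta^2-A^\top A)-2v^2Z_i(A^\top A)_{12}.
\]
Define a second law for $(Z_i,y,X^\perp)$ by deleting the last term of the noncentrality and the off-diagonal entries of $A$ in $y$. By Lemma~\ref{lem:tv}(i)--(ii), \eqref{eq:A} and $d>\theta_2^2$, the total variation distance between the two laws is at most
\[
 C\bigl(|A_{12}|+|A_{21}|+d^{-1/2}|(A^\top A)_{12}|\bigr)=o_P(1),
\]
uniformly in $v$. Under the second law $X^\perp$ is independent of $(Z_i,y)$, and the conditional mean of $Z_i$ has the form \eqref{eq:mu0} with $b_k=vA_{kk}$. Apply Lemma~\ref{lem:tv}(iii), then ($*$) with \eqref{eq:A}, and average over $\cG$. Since $f$ is bounded, the claim follows.
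\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Suppose first that $\tau\to0$. We include $\omega$ and any independent randomization of the estimator in $\cG_i$, which does not change $\mu_i$. Write $(\mu,V)=(\mu_1,V_1)$. Every $\cG_i$-measurable sign $\phi_i$ satisfies
\begin{equation}\label{eq:excess}
 \P(\phi_i\ne Z_i)=\tfrac12\E[1-|\mu|]+\E\bigl[|\mu_i|;\phi_i\ne\sgn\mu_i\bigr].
\end{equation}
Hence Lemma~\ref{lem:align} gives $\cR_N\ge(1-o(1))\frac N2\E[1-|\mu|]$. For fixed $r\ge1$, Lemma~\ref{lem:genie} and \eqref{eq:conderr} give
\begin{equation}\label{eq:local}
\begin{split}
 \tfrac12\E\bigl[1-|\mu|;|V|\le r\tau\bigr]
 ={}&\tfrac12\P\bigl(|V|\le r\tau,\ |V|\le\tau_1|g_1|\vee\tau_2|g_2|\bigr)\\
 &+o(1)\,\P(|V|\le r\tau).
\end{split}
\end{equation}

\paragraph{Part (i).}
For $r=1$, the right side of \eqref{eq:local} is at least $c\,\P(|V|\le\tau)\gtrsim\tau^\rho$. This proves (i) when $\tau\to0$. It remains to exclude a subsequence on which $\tau$ is bounded away from zero and $\cR_N/N\to0$. On such a subsequence, choose $\sigma'\le\sigma$ whose effective noise level satisfies $\cR_N/N\ll(\tau')^\rho\ll1$. Adding independent Gaussian noise turns data at level $\sigma'$ into data at level $\sigma$. So $\cR_N$ is at least the minimax risk at level $\sigma'$, which is $\gtrsim N(\tau')^\rho$. This is a contradiction.

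\paragraph{Part (ii).}
Let $\beta(r)=\E[\|g\|^\rho;\|g\|>r]$, which tends to zero as $r\to\infty$. By Assumption~\ref{ass:upper}, $\P(r\tau<|V|\le\tau\|g\|)\le C\beta(r)\tau^\rho$. Since $p_N\asymp\tau^\rho$, \eqref{eq:local} yields
\begin{equation}\label{eq:local2}
 \tfrac12\E\bigl[1-|\mu|;|V|\le r\tau\bigr]\ge\bigl(1-C\beta(r)-o(1)\bigr)p_N .
\end{equation}
Let $N\to\infty$ and then $r\to\infty$.

\paragraph{Part (iii).}
Here we use Theorem~\ref{thm:upper}, whose proof does not depend on this section. Let $\lambda<\infty$, so that $\tau^\rho\asymp1/N$. Constants in this part may depend on $\lambda$. Call a family of $\cG_i$-measurable signs $\phi_i$ \emph{efficient} if $\sum_i\P(\phi_i\ne Z_i)\le\lambda+o(1)$. The family $\phi'$ that Lemma~\ref{lem:align} produces from Algorithm~\ref{alg:conic} is efficient. By \eqref{eq:excess} and \eqref{eq:local2}, it follows that
\begin{equation}\label{eq:tight}
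 \tfrac N2\E[1-|\mu|]\to\lambda,\qquad
 \limsup N\,\E\bigl[1-|\mu|;|V|>r\tau\bigr]\le C\beta(r).
\end{equation}

We show that any two efficient families coincide with probability tending to one. Fix $\eta\in(0,1/8)$. If $|\mu^\circ|\le2\eta$, then one of the arguments of $\tanh$ in \eqref{eq:mu0} is $O(\sqrt\eta)$. For $v\ge\tau/r$ we have $b_k\ge1/r$, so this has probability at most $Cr\sqrt\eta$. Apply Lemma~\ref{lem:genie} to a Lipschitz function between the indicators of $[-\eta,\eta]$ and $[-2\eta,2\eta]$. Treating the ranges $|V|<\tau/r$, $\tau/r\le|V|\le r\tau$ and $|V|>r\tau$ in turn, we get
\[
 \limsup N\,\P(|\mu|\le\eta)\le C\bigl(r^{-\rho}+r^{1+\rho}\sqrt\eta+\beta(r)\bigr).
\]
For an efficient family, \eqref{eq:excess} and \eqref{eq:tight} give $\sum_i\E[|\mu_i|;\phi_i\ne\sgn\mu_i]\to0$. Thus
\[
 \sum_i\P(\phi_i\ne\sgn\mu_i)\le o(1)/\eta+N\,\P(|\mu|\le\eta).
\]
Letting $N\to\infty$, $\eta\to0$ and $r\to\infty$, in this order, shows that the left side tends to zero, as required.

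The map $(e_2,Z)\mapsto(-e_2,-Z)$ preserves the prior and the data, so the posterior law of $Z$ is symmetric. Hence the probability of $\{\hat Z=\pm Z\}$ is maximized by a posterior mode $\tilde Z$. Let $\phi_i$ be the Bayes rule for $Z_i$ given the data and $(Z_j)_{j\ne i}$. Since $\tilde Z$ and $-\tilde Z$ are both modes, we can break ties so that $\phi_i=\pm\tilde Z_i$ whenever $(Z_j)_{j\ne i}=\pm(\tilde Z_j)_{j\ne i}$. Then $\tilde Z=\pm Z$ implies $\phi=Z$. Each $\phi_i$ errs with probability at most that of $\phi_i'$, so $\phi$ is efficient. By Lemma~\ref{lem:align} and Theorem~\ref{thm:upper}(ii),
\[
 \P(\tilde Z=\pm Z)\le\P(\phi=Z)\le\P(\phi'=Z)+o(1)\le e^{-\lambda}+o(1).
\]

If $\lambda=\infty$, fix $\lambda'\in(0,\infty)$. As $p_N$ is continuous in $\sigma$ and vanishes as $\sigma\to0$, some $\sigma'\le\sigma$ has $Np_N=\lambda'$. Adding noise as in part (i) gives the bound $e^{-\lambda'}$, and $\lambda'$ is arbitrary.\qed

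\subsection{Analysis of the spectral algorithm}\label{sec:proofupper}

In this section $\tau\to0$ and $\delta=\tau+N^{-1/4}$. We call an event \emph{typical} if its complement has probability at most $Ce^{-c\sqrt N}$. Let $X$, $Y$ and $\Xi$ be the matrices with rows $X_i^\top$, $Y_i^\top$ and $\xi_i^\top$. Let $\mathbf 1\in\R^N$ be the all-ones vector and $\Pi=I-\mathbf 1\mathbf 1^\top/N$.

\subsubsection{The leading singular vectors}

Up to an affine map, the embedded points are close to independent reduced observations. The ratio $\theta_1/\theta_2$ is unbounded at small angles, so the perturbation bounds must not depend on it.

\begin{lemma}\label{lem:embed}
On an extended probability space there is a standard Gaussian matrix $G\in\R^{N\times2}$, independent of the labels and $\Xi$, with the following property. On a typical event, the two leading left singular vectors of $\Pi X$ span the column space of $\Pi(\Xi+G\tilde T)$, where $\tilde T$ is a random $2\times2$ matrix with $\|\tilde T-T\|\le C\sqrt\delta\,\tau$.
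\end{lemma}

\begin{proof}
\emph{Step 1: block form.}
By Hoeffding's inequality, $L=(\Xi^\top\Pi\Xi)^{1/2}$ typically equals $\sqrt N(I+O(N^{-1/4}))$. Condition on the labels and on such a $\Xi$; for other $\Xi$, take $G$ independent of everything. Let $Q=\Pi\Xi L^{-1}$, and complete its columns by $Q_\perp\in\R^{N\times(N-3)}$ to an orthonormal basis of $\mathbf 1^\perp$. Then
\[
 B=Q^\top X=L\Theta E^\top+Q^\top Y\qquad\text{and}\qquad H=Q_\perp^\top X=Q_\perp^\top Y
\]
are independent. In this basis, the restriction of $\Pi XX^\top\Pi-dI$ to $\mathbf 1^\perp$ is
\[
 \Omega=\begin{pmatrix}S&F^\top\\F&D\end{pmatrix},\qquad
 S=BB^\top-dI,\quad F=HB^\top,\quad D=HH^\top-dI .
\]
Put $a=N\theta_2^2$. By \eqref{eq:T},
\begin{equation}\label{eq:a}
 N(a^{-1}+da^{-2})=\tau^2,\qquad N+\sqrt{Nd}\le2\tau a .
\end{equation}
By \eqref{eq:wishart}, typically $\|D\|$ and $\|Q^\top YY^\top Q-dI\|$ are $O(\tau a)$, and $\|Q^\top YE\|=O(\sqrt N)$. Since $\|(L\Theta)^{-1}\|\le2a^{-1/2}$, expanding $BB^\top$ gives
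\begin{equation}\label{eq:S}
 S=L\Theta\,(I+O(\tau))\,\Theta L,\qquad\text{so that}\quad S\succeq(a/2)I .
\end{equation}
Given $B$, the rows of $F$ are independent $N(0,S+dI)$ vectors. By \eqref{eq:wishart}, typically
\begin{equation}\label{eq:F}
 F^\top F=N(S+dI)^{1/2}\bigl(I+O(N^{-1/4})\bigr)(S+dI)^{1/2}.
\end{equation}
Let $\mathcal E$ be the event on which these bounds hold. It is unchanged when $H$ is multiplied on the left by an orthogonal matrix. Steps 2 and 3 take place on $\mathcal E$.

\emph{Step 2: the leading eigenspace.}
Let $K_0=FS^{-1}$. Then
\[
 \Omega=\begin{pmatrix}I\\K_0\end{pmatrix}S\begin{pmatrix}I&K_0^\top\end{pmatrix}+\Delta,
 \qquad \Delta=\begin{pmatrix}0&0\\0&D-FS^{-1}F^\top\end{pmatrix}.
\]
By \eqref{eq:a}--\eqref{eq:F},
\[
 \|K_0\|^2\le2N\|S^{-1}+dS^{-2}\|\le C\tau^2,\qquad
 \|FS^{-1}F^\top\|\le2N\|I+dS^{-1}\|\le C\tau^2a .
\]
Thus $\|\Delta\|\le C\tau a$. The first term of $\Omega$ equals $U_0\Lambda_0U_0^\top$, where $\Lambda_0\succeq(a/2)I$ and the columns of $U_0$ are an orthonormal basis of the graph $\{(x,K_0x):x\in\R^2\}$. The block form of $\Delta$ gives $\|\Delta U_0\|\le\|\Delta\|\|K_0\|\le C\tau^2a$.

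By Weyl's inequality, $\Omega$ has two eigenvalues above $a/3$, and the others have absolute value at most $\|\Delta\|$. Collect the latter in a diagonal matrix $\Lambda_1$, with orthonormal eigenvectors $U_1$. The identity
\[
 U_1^\top U_0\Lambda_0=\Lambda_1U_1^\top U_0-U_1^\top\Delta U_0
\]
gives $(a/2-\|\Delta\|)\|U_1^\top U_0\|\le\|\Delta U_0\|$. So the sine of the largest angle between the leading eigenspace and the graph of $K_0$ is $O(\tau^2)$. A unit vector $(x,y)$ of that eigenspace therefore has $\|y-K_0x\|\le C\tau^2$, and hence $\|x\|\ge1/2$. It follows that the eigenspace is the graph of a matrix $K=K_0+O(\tau^2)$. The two leading left singular vectors of $\Pi X$ thus span the column space of
\begin{equation}\label{eq:span}
 (Q+Q_\perp K)L=\Pi\Xi+Q_\perp KL .
\end{equation}

\emph{Step 3: the size of the noise.}
By \eqref{eq:S}, $LS^{-1}L=\Theta^{-2}+O(\tau\theta_2^{-2})$. Using \eqref{eq:F} and then \eqref{eq:T},
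\begin{equation}\label{eq:cov}
\begin{split}
 N^{-1}(KL)^\top KL&=LS^{-1}L+d\,(LS^{-1}L)L^{-2}(LS^{-1}L)+O(\delta\tau^2)\\
 &=T^2+O(\delta\tau^2).
\end{split}
\end{equation}

\emph{Step 4: the direction of the noise.}
Set $K=0$ outside $\mathcal E$. Replacing $H$ by $OH$, with $O$ orthogonal, preserves the law of $(B,H)$ and replaces $K$ by $OK$. So the orthonormal factor in the polar decomposition of $KL$, completed at random if $KL$ has deficient rank, is uniformly distributed. On an extended space we can therefore write this factor as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, with $\Gamma\in\R^{(N-3)\times2}$ standard Gaussian. Put $G=Q_\perp\Gamma+(I-Q_\perp Q_\perp^\top)G'$, where $G'$ is a fresh standard Gaussian matrix. Conditionally on the labels and $\Xi$, the matrix $G$ is standard Gaussian, and
\[
 Q_\perp KL=(\Pi-QQ^\top)G\hat T,\qquad
 \hat T=(\Gamma^\top\Gamma)^{-1/2}\bigl((KL)^\top KL\bigr)^{1/2}.
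\]
Typically $\Gamma^\top\Gamma=N(I+O(N^{-1/4}))$ and $\|G\|=O(\sqrt N)$. Then \eqref{eq:cov} and \eqref{eq:sqrt} give $\hat T=T+O(\sqrt\delta\,\tau)$. The matrix \eqref{eq:span} equals
\[
 \Pi\Xi\,(I-L^{-1}Q^\top G\hat T)+\Pi G\hat T ,
\]
and the factor in parentheses is $I+O(\tau)$. Multiplying on the right by its inverse proves the lemma, with $\tilde T=\hat T+O(\tau^2)$.
\end{proof}

\subsubsection{The fitted conic}

From now on $g_i^\top$ denotes the $i$th row of $G$, and $y_i^\circ=\xi_i+Tg_i$. Let $\zeta_i=(\langle w_i-\hat c,a_k\rangle)_{k=1,2}$ be the coordinates used in the last step of Algorithm~\ref{alg:conic}.

\begin{lemma}\label{lem:conic}
On a typical event, after reordering the axes and changing their signs if necessary,
\[
 \|\zeta_i-y_i^\circ\|\le C\sqrt\delta\,\bigl(|V_i|+\tau(1+\|g_i\|)\bigr)\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
By Appendix~\ref{ap:ineq}, the following typically hold together with Lemma~\ref{lem:embed}:
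\begin{enumerate}[label=(\alph*)]
\item the empirical moments of the $\xi_i$ of degree at most four are within $N^{-1/4}$ of their means;
\item $\|N^{-1}\sum_im(\xi_i)g_i\|\le N^{-1/4}$ for each monomial $m$ of degree at most three;
\item $N^{-1}\sum_i\|g_i\|^4\le C$.
\end{enumerate}
The points $y_i=\xi_i+\tilde T^\top g_i$ then have empirical mean $\bar y=O(\delta)$ and empirical covariance $\Sigma=I+O(\delta)$. By Lemma~\ref{lem:embed}, $w_i=O\Sigma^{-1/2}(y_i-\bar y)$ for some orthogonal $O$. The norm on polynomials is invariant under orthogonal changes of variable, so we may take $O=I$. In particular, $\|w_i-\xi_i\|\le C\delta(1+\|g_i\|)$.

Define symmetric operators on the space of quadratic polynomials by
\[
 \langle\hat\cB q,q'\rangle=\frac1N\sum_iq(w_i)q'(w_i),\qquad
 \langle\cB q,q'\rangle=\E\,q(\xi)q'(\xi).
\]
By (a) and (c), $\|\hat\cB-\cB\|\le C\delta$. A polynomial in the kernel of $\cB$ vanishes at three or more points of each diagonal of $\R^2$, hence on both diagonals. So the kernel is spanned by $q_0(x)=x_1^2-x_2^2$. Therefore the second smallest eigenvalue of $\hat\cB$ is at least $c$, while $\hat q$ is an eigenvector for the smallest one.

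Let $q_*(w)=q_0(\Sigma^{1/2}w+\bar y)$. Then $q_*=q_0+O(\delta)$, $q_*(w_i)=q_0(y_i)$, and $q_*$ has center $-\Sigma^{-1/2}\bar y$. For $\|q\|\le1$, write $q(w_i)=\tilde q(y_i)$ with $\|\tilde q\|\le C$. Since $q_0(\xi_i)=0$, Taylor expansion at $\xi_i$ gives
\[
 q_0(y_i)\tilde q(y_i)=\tilde q(\xi_i)\nabla q_0(\xi_i)^\top\tilde T^\top g_i+O\bigl(\tau^2(1+\|g_i\|)^4\bigr).
\]
The average of the first term over $i$ is $O(\tau N^{-1/4})$ by (b), and that of the second is $O(\tau^2)$ by (c). Hence $\|\hat\cB q_*\|\le C\delta\tau$. By the eigenvalue bound, the component of $q_*$ orthogonal to $\hat q$ is $O(\delta\tau)$. In other words, a nonzero multiple of $\hat q$ equals $q_*+O(\delta\tau)$.

The quadratic part of this multiple is $\diag(1,-1)+O(\delta)$. So its axes are within $O(\delta)$ of the coordinate vectors, up to order and signs, and $\hat c=-\Sigma^{-1/2}\bar y+O(\delta\tau)$. We conclude that $\zeta_i=(I+O(\delta))y_i+O(\delta\tau)$. The claim follows from $\|y_i-y_i^\circ\|\le C\sqrt\delta\,\tau\|g_i\|$.
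\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Let $Z_i^\circ=\sgn(y_{i1}^\circ y_{i2}^\circ)$. By \eqref{eq:conderr}, $\Ham(Z^\circ,Z)$ is binomial with parameters $N$ and $p_N$. Let $\gamma=C\sqrt\delta\to0$, with $C$ from Lemma~\ref{lem:conic}. On the event of that lemma, and after a global sign change, $\hat Z_i=Z_i^\circ$ unless
\begin{equation}\label{eq:bad}
 |\xi_{ik}+\tau_kg_{ik}|\le\gamma(|V_i|+\tau h_i),\qquad h_i=1+\|g_i\|,
\end{equation}
for some $k\in\{1,2\}$. We show that \eqref{eq:bad} has probability $o(\tau^\rho)$. Since $|\xi_{ik}|=|V_i|$ and $\gamma\le1/2$, it implies
\[
 |V_i|\le2(\tau_k+\gamma\tau)h_i\le3\tau h_i,\qquad |\xi_{ik}+\tau_kg_{ik}|\le4\gamma\tau h_i .
\]
If $\tau_k\le\sqrt\gamma\,\tau$, the first inequality and Assumption~\ref{ass:upper} bound the probability by $C\gamma^{\rho/2}\tau^\rho$.

Suppose that $\tau_k>\sqrt\gamma\,\tau$, and let $r=\gamma^{-1/(4+4\rho)}\to\infty$. The part of the event where $h_i>r$ has probability at most $C\tau^\rho\E[h_i^\rho;h_i>r]=o(\tau^\rho)$. On the remaining part, $|V_i|\le3\tau r$ and $g_{ik}$ lies in an interval of length $8\sqrt\gamma\,r$ determined by $\xi_i$. This has probability at most $C\tau^\rho r^{1+\rho}\sqrt\gamma=C\gamma^{1/4}\tau^\rho$.

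Summing over $i$ and $k$, we obtain
\begin{equation}\label{eq:coupling}
 \E\Ham^*(\hat Z,Z^\circ)\le o(N\tau^\rho)+CNe^{-c\sqrt N}.
\end{equation}
Part (i) follows from the triangle inequality for $\Ham^*$. In part (ii) we have $N\tau^\rho=O(1)$, so \eqref{eq:coupling} shows that $\hat Z=\pm Z^\circ$ with probability tending to one. The Poisson limit of the binomial law finishes the proof.\qed

\subsection{Analysis of the hypergraph algorithm}

We return to the scale of \eqref{eq:model} and work under the assumptions of Theorem~\ref{thm:hyper}. The hypergraph is invariant under translations, so we take $x_0=0$. Write $W=W^{\rm in}+W^{\rm out}$, where $W^{\rm in}$ counts the hyperedges inside one community and $W^{\rm out}$ counts the others. Let $R_i=1+\|Y_i\|$.

The proof does not require the noise of every point to be below $t$. A point with large noise may lose most of its hyperedges. This shortens its row of $U$, but we show that it hardly changes the direction of that row.

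\subsubsection{Inter-community hyperedges}

\begin{lemma}\label{lem:out}
For $i\ne j$, we have $\E[R_i^2(W^{\rm out}_{ij})^2]\le C(N^2t^\rho+1)$.
\end{lemma}

\begin{proof}
Suppose that $\{k,l,m\}$ is a hyperedge with $Z_k=Z_l\ne Z_m$. As $\sigma\le t$, the three latent points lie within $tR_kR_lR_m$ of a line. They also lie in a fixed bounded set, so the area of their triangle satisfies
\[
 \tfrac12|V_k-V_l|\,|V_m|\sin\alpha\le CtR_kR_lR_m .
\]
Let $D=|V_i|\wedge|V_j|\wedge|V_i-V_j|$. For each nonconstant choice of the labels of $i,j,k$, a hyperedge $\{i,j,k\}$ thus confines $V_k$ to an interval of length $CtR_iR_jR_k/D$ centered at $0$, $V_i$ or $V_j$. Given the variables indexed by $i$ and $j$, the count $W^{\rm out}_{ij}$ is binomial with $N-2$ trials. By \eqref{eq:regular}, its success probability satisfies
\[
 \pi\le C(R_iR_j)^\rho(1\wedge t/D)^\rho .
\]
Its conditional second moment is at most $N^2\pi^2+N\pi\le2N^2\pi^2+1$. Finally, $D$ is independent of $(R_i,R_j)$, and \eqref{eq:regular} gives $\P(D\le u)\le Cu^\rho$. Hence
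\[
 \E(1\wedge t/D)^{2\rho}=\int_0^1\P\bigl(D<ts^{-1/(2\rho)}\bigr)\,ds\le Ct^\rho\int_0^1s^{-1/2}\,ds .\qedhere
\]
\end{proof}

\subsubsection{Intra-community hyperedges}

\begin{lemma}\label{lem:in}
On a typical event, $\sum_iR_i^2\le CN$ and the following hold for each community. It has $N/2+o(N)$ members. Its block of $W^{\rm in}$ has one eigenvalue $(1+o(1))N^2/4$, and the other eigenvalues are $o(N^2)$. The leading unit eigenvector $\psi$ of the block can be chosen so that $\psi(i)\ge c/(\sqrt NR_i)$ for every member $i$.
\end{lemma}

\begin{proof}
Call $j$ \emph{regular} if $\sigma\|Y_j\|\le t/4$. This has probability $1-o(1)$. By Appendix~\ref{ap:ineq} and \eqref{eq:regular}, there is a constant $c_0>0$ for which the following typically hold. Each community has $N/2+o(N)$ members, and all but $o(N)$ of them are regular. No interval of length $2c_0$ contains more than $N/10$ of the $V_j$. Also $\sum_iR_i^2\le CN$.

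Fix a community, with direction $v$. Any three regular members form a hyperedge. So the block differs from $N/2$ times the all-ones matrix by $o(N^2)$ in Frobenius norm. This gives the eigenvalue claims. By the Perron--Frobenius and Davis--Kahan theorems, $\psi$ can be taken nonnegative and within $o(1)$ of the constant unit vector. Its sum over the regular members, with any one of them omitted, is then at least $\sqrt N/2$. Since $W^{\rm in}_{jk}\ge N/3$ for distinct regular members, the eigenvalue equation gives $\psi(j)\ge c/\sqrt N$ for regular $j$.

Now let $i$ be any member. At least $N/3$ regular members $j$ have $|V_j-V_i|\ge c_0$. Let $j\ne k$ be two of them with $|V_j-V_k|\le c_0/R_i$, and take a line through $X_i$ and $V_jv$. The distance from $uv$ to this line is proportional to $|u-V_j|$, and at $u=V_i$ it is at most $\sigma\|Y_i\|$. At $u=V_k$ it is therefore at most $\sigma\le t/4$. So $X_i,X_j,X_k$ lie within $0$, $t/4$ and $t/2$ of the line, and $\{i,j,k\}$ is a hyperedge.

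To count such pairs, cover the support of $\nu$ by $CR_i$ disjoint intervals of length $c_0/R_i$. By the Cauchy--Schwarz inequality and $R_i\le C\sqrt N$, there are at least $(N/3)^2/(CR_i)-N\ge cN^2/R_i$ ordered pairs. Thus $\sum_{j\text{ regular}}W^{\rm in}_{ij}\ge cN^2/R_i$, and the eigenvalue equation gives the bound on $\psi(i)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:hyper}}

Put
\[
 r_i^2=N^{-3}\sum_j(W^{\rm out}_{ij})^2,\qquad
 \bar r=N^{-2}\|W^{\rm out}\|_F,\qquad
 \Lambda=\sum_iR_i^2r_i^2\ge N\bar r^2 .
\]
By Lemma~\ref{lem:out}, $\E\Lambda\le C(Nt^\rho+N^{-1})$. It therefore suffices to show that $\Ham^*(\hat Z,Z)\le C\Lambda$ on the event of Lemma~\ref{lem:in}. This is immediate if $\bar r\ge1/40$, so assume $\bar r<1/40$.

Both $W$ and $W^{\rm in}$ then have two eigenvalues above $N^2/5$ and all others below $N^2/10$. Let $f$ vanish on $(-\infty,N^2/10]$, equal $1/x$ on $[N^2/5,\infty)$, and be linear in between. It is bounded by $5N^{-2}$ and has Lipschitz constant $O(N^{-4})$. The projections onto the leading eigenspaces are $P=UU^\top=Wf(W)$ and $P^{\rm in}=W^{\rm in}f(W^{\rm in})$, so
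\[
 P-P^{\rm in}=W^{\rm out}f(W)+W^{\rm in}\bigl(f(W)-f(W^{\rm in})\bigr).
\]
The rows of $W^{\rm in}$ have norm at most $N^{3/2}$. By \eqref{eq:lip}, the $i$th row of $P-P^{\rm in}$ therefore has norm at most $CN^{-1/2}(r_i+\bar r)$.

Let $\psi_{\pm1}\in\R^N$ be the eigenvectors of Lemma~\ref{lem:in}, extended by zero. The $i$th row of $P^{\rm in}$ is $\psi_{Z_i}(i)\psi_{Z_i}^\top$. Let $x_i$ be the normalized $i$th row of $P$, with $x_i=0$ if that row vanishes. The inequality $\bigl\|x/\|x\|-y/\|y\|\bigr\|\le2\|x-y\|/\|y\|$ and Lemma~\ref{lem:in} give
\[
 \sum_i\|x_i-\psi_{Z_i}\|^2\le C\sum_iR_i^2(r_i^2+\bar r^2)\le C\Lambda .
\]

The $x_i$ are the images of the normalized rows of $U$ under an isometry from $\R^2$ into $\R^N$, which preserves the optimal $2$-means cost. Let $c_i$ be the image of the center assigned to $i$. Comparing with the centers $\psi_{\pm1}$ yields
\[
 \sum_i\|c_i-\psi_{Z_i}\|^2\le(4+2\varepsilon)\sum_i\|x_i-\psi_{Z_i}\|^2\le C\Lambda .
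\]
So all but $C\Lambda$ indices satisfy $\|c_i-\psi_{Z_i}\|<1/\sqrt2$. Since $\|\psi_1-\psi_{-1}\|=\sqrt2$, two such indices from different communities receive different centers. If both communities contain such indices, all of these are labeled correctly up to a global sign. Otherwise $C\Lambda\ge N/3$. In both cases $\Ham^*(\hat Z,Z)\le C\Lambda$.\qed

\appendix
\section{Standard inequalities}\label{ap:ineq}

\paragraph{Concentration.}
Let $\Gamma$ be an $m\times n$ standard Gaussian matrix and $s\ge0$. With probability at least $1-2e^{-s^2}$,
\begin{equation}\label{eq:wishart}
 \|\Gamma^\top\Gamma-mI_n\|\le C\bigl(\sqrt m(\sqrt n+s)+(\sqrt n+s)^2\bigr);
\end{equation}
see \cite[Theorem~4.6.1 and its proof]{Ver}. We use this with $s=N^{1/4}$. An average of $N$ independent variables with bounded sub-Gaussian norms is within $N^{-1/4}$ of its mean, except with probability $2e^{-c\sqrt N}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the same holds uniformly for an empirical distribution function. For independent $g_i\sim N(0,I_2)$, the function $(\sum_i\|g_i\|^4)^{1/4}$ is $1$-Lipschitz and has mean $O(N^{1/4})$. Gaussian concentration then gives $\sum_i\|g_i\|^4\le CN$, except with probability $e^{-c\sqrt N}$.

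\paragraph{Matrix functions.}
For positive semidefinite $A$ and $B$, \cite[Theorem~X.1.1]{Bha} gives
\begin{equation}\label{eq:sqrt}
 \|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}.
\end{equation}
For symmetric $A,B$ and a Lipschitz function $f$,
\begin{equation}\label{eq:lip}
 \|f(A)-f(B)\|_F\le\operatorname{Lip}(f)\,\|A-B\|_F .
\end{equation}
Indeed, if $(\lambda_j,u_j)$ and $(\lambda_k',u_k')$ are the eigenpairs of $A$ and $B$, then the square of the left side is $\sum_{j,k}(f(\lambda_j)-f(\lambda_k'))^2\langle u_j,u_k'\rangle^2$.

\paragraph{Total variation.}
The following facts were used in Lemma~\ref{lem:genie}.

\begin{lemma}\label{lem:tv}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\TV(N(x,I),N(x',I))\le\|x-x'\|$.
\item Noncentral chi-squared laws satisfy $\TV(\chi_m^2(\lambda),\chi_m^2(\lambda'))\le|\lambda-\lambda'|/\sqrt m$.
\item Let $P,P'$ be joint laws of a sign $S$ and an observation, and let $\mu,\mu'$ be the corresponding conditional means of $S$. For Lipschitz $f$,
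\[
 |\E_Pf(\mu)-\E_{P'}f(\mu')|\le\bigl(4\operatorname{Lip}(f)+2\|f\|_\infty\bigr)\TV(P,P').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Pinsker's inequality. For (ii), the density of $\chi_{k+2}^2$ relative to $\chi_k^2$ is $x/k$, so their distance is $\frac12\E|\chi_k^2/k-1|\le k^{-1/2}$. The law $\chi_m^2(\lambda)$ is the mixture of $\chi_{m+2J}^2$ over a Poisson variable $J$ with mean $\lambda/2$. The two Poisson variables can be coupled with $\E|J-J'|=|\lambda-\lambda'|/2$, which gives the bound. For (iii), the function $(S-\mu')\sgn(\mu-\mu')$ is bounded by $2$. It has mean zero under $P'$ and mean $\E_P|\mu-\mu'|$ under $P$. Hence $\E_P|\mu-\mu'|\le4\TV(P,P')$, and the claim follows.
\end{proof}

\end{document}
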